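\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\nsrc}{n_{\mathrm{src}}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Rates for Multi-Source Wasserstein Graph Learning with Fewer Samples Than Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph Laplacian for an unobserved target domain can be learned by fusing related sources through their Wasserstein barycenter. For $M$ sources with $k$ signals each on $N$ nodes, the excess risk bound of Peng, Xia, Zhong and Shen is at least of order $\sqrt{N/k}$ per node and does not improve with $M$. We construct a new estimate of the barycenter for which the same robust program has per-node excess risk of order
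\[
\sqrt{\frac{\log N}{Mk}}+\frac{\log N}{k}+\frac{\omega^2}{N},
\]
where $\omega$ is the distance from the target to the barycenter. The source graphs must have bounded condition number, but they need not be sparse or similar to one another. We prove that this rate is minimax optimal for $\log N\le k\le N^{1/2-\eta}$ and any polynomial number of sources. In that range heterogeneity costs only a constant factor until $M$ reaches order $k/\log N$, and further sources do not help. The proof uses a version of Maurey's empirical method for smooth nonlinear maps. The optimal estimator is not computationally efficient. An alternative based on convex programs attains the single-source rate.
\end{abstract}

\begin{IEEEkeywords}
Network topology inference, Wasserstein barycenter, distributionally robust optimization, minimax rates, high-dimensional statistics.
\end{IEEEkeywords}

\section{Introduction}
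\IEEEPARstart{B}{rain} imaging studies, sensor deployments and social platforms produce signals on the nodes of a network whose edges are not observed. A standard way to recover the edges is to model the signals as Gaussian, with the graph Laplacian as precision matrix, and to fit this matrix under the Laplacian constraints~\cite{dong,egilmez}. The number $N$ of nodes often exceeds the number $k$ of signals.

For one source, the constraints compensate for the shortage of data. Soloff, Guntuboyina and Jordan~\cite{soloff} showed that precision matrices with nonpositive off-diagonal entries can be estimated at the optimal per-node rate $\sqrt{\log N/k}$ in symmetrized Stein loss, with no sparsity assumption. Pavez~\cite{pavez} obtained the same upper bound for Laplacians.

In many applications the data come from $M$ different sources, none of which is the target. Lau and Liu~\cite{lau} proposed to center a Wasserstein ambiguity set at the barycenter~\cite{agueh} of the sources. Peng, Xia, Zhong and Shen~\cite{peng} developed this idea into a graph learning method, MS-WDRO. Their main statistical guarantee is an out-of-sample risk bound that decays as $n_{\min}^{-1/2}$, where $n_{\min}$ is the smallest source sample size. Per node, this bound is small only if every source has many more samples than nodes, and it shows no gain from adding sources.

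Other work does not close this gap. The theory of~\cite{kroshnin} concerns barycenters of exactly observed covariances. Barycenters of sampled measures have been studied under smoothness assumptions~\cite{li} and on the real line~\cite{jpeng,regimes}. Bias reduction is available for smooth functionals of an unstructured covariance~\cite{koltchinskii}, including the Bures--Wasserstein distance~\cite{chen}, and particular functionals of sparse covariances are treated in~\cite{fan}. Transfer learning for precision matrices~\cite{zhao} relies on a component shared by all sources. We know of no earlier minimax rate for a barycenter of graph models observed through singular sample covariances. The difficulty is that the barycenter is nonlinear in the sources, so the errors of separate estimates do not average out.

This paper keeps the robust program of~\cite{peng} and changes its nominal distribution. Our contributions are the following.

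\emph{(i) A sharper out-of-sample guarantee.} Theorem~\ref{thm:main} bounds the barycenter error and the excess risk for all $N$, $M$, sample sizes and weights. The per-node sampling error vanishes once $k/\log N\to\infty$, and its first term depends on the total sample size. For fixed $N$ the rate is $n_{\min}^{-1}$ or better, and the domain gap enters quadratically.

\emph{(ii) Matching lower bounds.} Theorem~\ref{thm:lower} shows that all three terms in the abstract are necessary in the stated range. The term $\log N/k$ is specific to heterogeneous sources and limits the benefit of fusion.

\emph{(iii) A Maurey lemma for smooth maps.} Lemma~\ref{lem:maurey} controls a smooth image of a polytope through the logarithm of the number of its vertices. It combines Maurey's empirical method~\cite{pisier} with the antithetic differences of multilevel Monte Carlo~\cite{giles,szpruch}.

Section~\ref{sec:model} states the problem and Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

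\section{Signal Model and Problem Formulation}\label{sec:model}
We first describe the sources and the target. We then recall the robust estimator and its known guarantee, and collect the analytic properties of the barycenter that the proofs use.

\subsection{Multi-Source Graph Signal Model}
Let $N\ge2$, $d=N-1$ and $\Pi=I_N-\one\one^T/N$. A symmetric matrix that annihilates $\one$ is regarded as an operator on $\one^\perp$. The identity $I$, inverses, determinants, matrix functions and the order $\preceq$ refer to this space. We write $\|\cdot\|$ for the operator norm of a matrix and $\langle X,Y\rangle=\tr(XY)$. Let $\mathcal L$ be the cone of Laplacians, that is, of symmetric $L$ with $L\one=0$ and $L_{ij}\le0$ for $i\ne j$. For $\kappa\ge2$ put
\begin{align*}
\mathcal M_\kappa&=\{L\in\mathcal L: I\preceq L\preceq\kappa I\},\\
\mathcal S_\kappa&=\{S:\kappa^{-1}I\preceq S\preceq I\}.
\end{align*}

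\begin{assumption}\label{ass}
The number $\kappa$ is known, and $\lambda$ is a fixed probability vector. Source $m\in[M]$ provides $n_m$ samples from $\mathcal N(0,\Sigma_m)$, where $\Sigma_m=L_m^{-1}$ and $L_m\in\mathcal M_\kappa$. All samples are independent. The target $\mathbb P^*$ is a centered law on $\one^\perp$ with covariance $\Sigma^*\in\mathcal S_\kappa$, and $W_2(\mathbb P^*,b^*_\lambda)\le\omega$, where $b^*_\lambda$ is the $\lambda$-weighted barycenter of the sources.
\end{assumption}

The target need not be Gaussian, and its precision matrix need not be a Laplacian. The normalization $L_m\succeq I$ only fixes the units. Unless stated otherwise, $C$ denotes constants that depend on $\kappa$ alone.

\subsection{Robust Graph Learning Problem}
Let $R_S(L)=\langle S,L\rangle-\log\det L$, and let $\mathcal L_B=\{L\in\mathcal L:\|L\|_F\le B\}$ with $B\in(0,\infty]$. For a nominal covariance $S$ and a radius $\epsilon\ge0$, the estimator analyzed in~\cite{peng} and the excess risk are
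\begin{align}
\hat L_\epsilon(S)&=\operatorname*{arg\,min}_{L\in\mathcal L_B}\ R_S(L)+\epsilon\|L\|_F,\label{eq:wdro}\\
\mathcal E(L)&=R_{\Sigma^*}(L)-\min_{L'\in\mathcal L_B}R_{\Sigma^*}(L').\nonumber
\end{align}
In~\cite{peng}, $S$ is the barycenter of the sample covariances $\hat\Sigma_m$. Theorem~III.3 and Corollary~III.3 there concern Gaussian sources satisfying a density condition and a Lipschitz condition with constant $L_{\rm bary}$. For $\epsilon\ge\omega$ they give, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\mathcal E\lesssim L_{\rm bary}BD_{\mathcal Z}^2\sqrt{\log(M/\delta)/n_{\min}}+B\epsilon,
\end{equation}
where $D_{\mathcal Z}^2$ bounds the squared norms of the signals. Under Assumption~\ref{ass} we have $D_{\mathcal Z}^2\gtrsim N$, and $\mathcal L_B$ contains a source Laplacian only if $B\ge\sqrt d$. The right side of~\eqref{eq:old} is then at least of order $N^{3/2}n_{\min}^{-1/2}+\sqrt N\omega$.

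\subsection{Regularity of the Barycenter}
Write $W(X,Y)=W_2(\mathcal N(0,X),\mathcal N(0,Y))$. We use the standard formulas~\cite{bhatia}
\begin{align}
W^2(X,Y)&=\tr X+\tr Y-2\tr(Y^{1/2}XY^{1/2})^{1/2}\nonumber\\
&=\min_{U^TU=I}\|X^{1/2}-Y^{1/2}U\|_F^2\label{eq:proc}
\end{align}
and $\nabla_XW^2(X,Y)=I-T(X,Y)$ for $X,Y\succ0$, where
\[
T(X,Y)=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}
\]
solves $TXT=Y$. On $\mathcal S_\kappa$, formula~\eqref{eq:proc} gives
\begin{equation}\label{eq:equiv}
\tfrac12\|X-Y\|_F\le W(X,Y)\le\tfrac12\sqrt\kappa\,\|X-Y\|_F.
\end{equation}
Gelbrich's inequality~\cite{gelbrich} states that $W_2$ between two centered laws is at least $W$ between their covariances.

By~\cite{agueh}, $b^*_\lambda=\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma$ is the unique positive definite solution of $S=\sum_m\lambda_m(S^{1/2}\Sigma_mS^{1/2})^{1/2}$. Equivalently, $\nabla F(\bar\Sigma)=0$ for
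\[
F(S)=\sum_m\lambda_mW^2(S,\Sigma_m).
\]

\begin{definition}
A smooth matrix-valued map $\Phi$ of one or two symmetric matrices is \emph{regular} if
\[
\|D^j\Phi[V_1,\dots,V_j]\|\le C_j\|V_1\|\cdots\|V_j\|\qquad(j\ge0),
\]
and if for $j\ge1$ the same bound holds with Frobenius norms on the left side and on $V_1$. The $C_j$ may depend only on $j$ and $\kappa$. The norm of a pair is the larger of its two norms.
\end{definition}

\begin{lemma}\label{lem:reg}
The following hold in every dimension.
\begin{enumerate}
\item[(i)] $T$ is regular on pairs with spectra in $[1/(2\kappa),2]$. There is a function $\chi:\mathbb R\to[1/(2\kappa),2]$, equal to $1/y$ for $y\in[1,\kappa]$, such that $X\mapsto\chi(X)$ is regular.
\item[(ii)] If all $\Sigma_m\in\mathcal S_\kappa$, then $\bar\Sigma\in\mathcal S_\kappa$. On $\mathcal S_\kappa$ the Hessian of $F$ has eigenvalues in $[\mu,\nu]$, where $\mu=1/(2\kappa^2)$ and $\nu=\nu(\kappa)$. In particular,
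\begin{equation}\label{eq:resid}
\|S-\bar\Sigma\|_F\le\mu^{-1}\|\nabla F(S)\|_F\quad(S\in\mathcal S_\kappa).
\end{equation}
\item[(iii)] The barycenters of two families in $\mathcal S_\kappa$ satisfy $\|\bar\Sigma-\bar\Sigma'\|_F\le C\sum_m\lambda_m\|\Sigma_m-\Sigma'_m\|_F$.
\end{enumerate}
[The proof is in Appendix~\ref{app:reg}.]
\end{lemma}

The strong convexity in (ii) is known~\cite{bhatia2}. Part (iii) verifies on $\mathcal S_\kappa$ the Lipschitz condition assumed in~\cite{peng}.

\section{Barycentric Fusion by Pairwise Comparison}\label{sec:method}
The construction has four steps. We first examine what plug-in barycenters achieve. We next prove a decomposition of smooth maps on polytopes, and use it to estimate differences of transport costs from one source. Finally we add these differences over the sources and select a candidate barycenter.

\subsection{Limits of Plug-In Fusion}
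When samples are scarce, the nominal covariance of~\cite{peng} has a per-node error bounded away from zero, however many sources there are.

\begin{proposition}\label{prop:fail}
Let $M\ge2$, $\lambda_m=1/M$, $L_m=I$ and $n_m=k\le d/16$. Every barycenter $S$ of $\hat\Sigma_1,\dots,\hat\Sigma_M$ satisfies $\E\|S-\bar\Sigma\|_F^2\ge d/16$.
\end{proposition}
\textit{Proof.} Let $X_m=\hat\Sigma_m^{1/2}U_m$ attain~\eqref{eq:proc} for $(S,\hat\Sigma_m)$, and put $X=\sum_m\lambda_mX_m$. Then $S^{1/2}=X$, since otherwise $XX^T$ would have a smaller barycenter objective. For $m\ne m'$, the matrix $X_m^TX_{m'}$ has rank at most $k$, so its trace is at most $(k\tr\hat\Sigma_m\hat\Sigma_{m'})^{1/2}$. Hence $\E\tr S\le d/M+\sqrt{kd}\le3d/4$. Now use $\bar\Sigma=I$, $\|S-I\|_F^2\ge(d-\tr S)^2/d$ and Jensen's inequality. \hfill$\square$

A natural repair is to fit a Laplacian to each source before fusing. The argument of~\cite{soloff} then gives a benchmark. Put
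\[
\psi(n)=\min\bigl\{N\sqrt{\log N/n},\ N^2/n\bigr\}.
\]

\begin{proposition}\label{prop:convex}
Let $\tilde L_m$ minimize $R_{\hat\Sigma_m}$ over $\mathcal M_\kappa$, and let $\tilde S$ be the barycenter of the $\tilde L_m^{-1}$. Under Assumption~\ref{ass}, $\E\|\tilde S-\bar\Sigma\|_F^2\le C\sum_m\lambda_m\psi(n_m)$.
\end{proposition}
\textit{Proof.} Put $H=\tilde L_m-L_m$ and $Z=\Sigma_m-\hat\Sigma_m$. First-order optimality gives
\[
\kappa^{-2}\|H\|_F^2\le\langle\Sigma_m-\tilde L_m^{-1},H\rangle\le\langle Z,H\rangle.
\]
Since $\sum_{ij}|H_{ij}|\le4\kappa N$, we obtain
\[
\|H\|_F^2\le C\min\bigl\{N\max_{ij}|Z_{ij}|,\ \|Z\|_F^2,\ N\bigr\}.
\]
Here $\E\|Z\|_F^2\le N^2/n_m$. If $n_m\ge\log N$, Bernstein's inequality gives $\E\max_{ij}|Z_{ij}|\le C\sqrt{\log N/n_m}$. Otherwise $\psi(n_m)\ge N$. Thus $\E\|H\|_F^2\le C\psi(n_m)$. Conclude with $\|\tilde L_m^{-1}-\Sigma_m\|_F\le\|H\|_F$ and Lemma~\ref{lem:reg}(iii). \hfill$\square$

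This bound does not decrease with $M$. The rest of the section constructs an estimator whose error does.

\subsection{A Maurey Lemma for Smooth Maps}
\begin{lemma}\label{lem:maurey}
Let $\mathcal V$ be a finite set of vectors, $|\mathcal V|\ge2$, and let $\phi$ be a $C^3$ map from $\mathcal K=\conv\mathcal V$ to a Euclidean space with norm $|\cdot|$. Suppose that $|D^j\phi(x)[\xi_1,\dots,\xi_j]|\le\sigma$ for $0\le j\le3$, $x\in\mathcal K$ and $\xi_i\in\mathcal K-\mathcal K$.
\begin{enumerate}
\item[(i)] There are sets $\mathcal G_l$, $l\ge0$, each of at most $|\mathcal V|^{2^l}$ vectors, with the following property. If $|\langle Z,g\rangle|\le a2^{l/2}|g|$ for all $l$ and all $g\in\mathcal G_l$, then
\[
\sup_{x\in\mathcal K}|\langle Z,\phi(x)\rangle|\le21a\sigma.
\]
\item[(ii)] For $\zeta>0$, the set $\conv\phi(\mathcal K)$ is covered by at most $\exp(C\sigma^2\zeta^{-2}\log|\mathcal V|)$ balls of radius $\zeta$, with $C$ absolute.
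\end{enumerate}
\end{lemma}
\textit{Proof.} Fix $x\in\mathcal K$, and let $V_1,V_2,\dots\in\mathcal V$ be i.i.d.\ with mean $x$.

\emph{Step 1 (linearization error).} For $s\ge1$ and $0\le i\le s$ put $\xi_j=V_j-x$ and $x_i=x+s^{-1}\sum_{j\le i}\xi_j\in\mathcal K$. If the first two derivatives of a map $h$ are bounded by $\sigma$ in the above sense, Taylor's formula gives
\begin{equation}\label{eq:tel}
h(x_i)-h(x)=\frac1s\sum_{j\le i}Dh(x_{j-1})[\xi_j]+e_i,\quad|e_i|\le\frac\sigma{2s}.
\end{equation}
The summands are martingale differences, so the left side has $L^2$ norm at most $3\sigma/(2\sqrt s)$. Apply this to $h=D\phi(\cdot)[\xi]$ for each fixed $\xi$. Since $\xi_j$ is independent of $x_{j-1}$, the martingale differences $(D\phi(x_{j-1})-D\phi(x))[\xi_j]$ obey the same bound. Now~\eqref{eq:tel} with $h=\phi$ yields
\begin{equation}\label{eq:lin}
\E\bigl|\phi(x_s)-\phi(x)-D\phi(x)[x_s-x]\bigr|\le2\sigma/s.
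\end{equation}

\emph{Step 2 (antithetic differences).} Put $g_0=\phi(V_1)$. For $l\ge1$ let $y,y'$ be the averages of the two halves of $V_1,\dots,V_{2^l}$, and put
\[
g_l=\phi\bigl(\tfrac{y+y'}2\bigr)-\tfrac12\phi(y)-\tfrac12\phi(y').
\]
Let $\mathcal G_l$ be the set of values of this expression over all tuples in $\mathcal V^{2^l}$. It does not depend on $x$. Affine terms cancel in $g_l$ for $l\ge1$, so~\eqref{eq:lin} gives $\E|g_l|\le6\sigma2^{-l}$, which also holds for $l=0$. The expectations telescope to $\sum_l\E g_l=\phi(x)$. Part (i) follows from $6\sum_l2^{-l/2}<21$.

\emph{Step 3 (covering).} For standard Gaussian $Z$, the hypothesis of (i) fails with probability at most $\sum_l2(|\mathcal V|e^{-a^2/2})^{2^l}$. Hence $\phi(\mathcal K)$, and therefore its convex hull, has Gaussian width at most $C\sigma\sqrt{\log|\mathcal V|}$. By Sudakov's inequality~\cite{vershynin}, a set of width $w$ is covered by $\exp(Cw^2/\zeta^2)$ balls of radius $\zeta$. \hfill$\square$

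The Laplacian constraint enters as follows. For $L\in\mathcal M_\kappa$, the matrix $I_N-L/\kappa$ is symmetric and doubly stochastic. By Birkhoff's theorem, $\mathcal M_\kappa\subset\mathcal K=\conv\mathcal V$, where from now on
\[
\mathcal V=\bigl\{\kappa\bigl(I_N-\tfrac12(P+P^T)\bigr):P\text{ a permutation matrix}\bigr\}.
\]
We have $\log|\mathcal V|\le N\log N$, and elements of $\mathcal K-\mathcal K$ have operator norm at most $2\kappa$. The vertices may be singular, so on $\mathcal K$ we use $\chi(L)$ in place of $L^{-1}$.

\subsection{Transport Contrasts from a Single Source}
For $S,S'\in\mathcal S_\kappa$ define the \emph{contrast}
\[
f(\Sigma)=W^2(S,\Sigma)-W^2(S',\Sigma).
\]
Inserting the fitted covariance of Proposition~\ref{prop:convex} gives an error bound of order $\|S-S'\|_F\sqrt N(\log N/k)^{1/4}$. A fit adapted to the pair $(S,S')$ doubles the exponent.

\begin{proposition}\label{prop:contrast}
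Fix $S,S'\in\mathcal S_\kappa$. There is an estimator $\hat f$, based on $k$ samples from $\mathcal N(0,L^{-1})$, such that for every $L\in\mathcal M_\kappa$
\[
|\hat f-f(L^{-1})|\le C\|S-S'\|_F\sqrt{\frac{N\log N+t^\circ}{k}}.
\]
Here $t^\circ\ge0$ is an integer-valued function of the sample and of $L$, with $\mathbb P(t^\circ>t)\le e^{-t}$ for $t=0,1,\dots$.

\noindent[The proof is in Appendix~\ref{app:contrast}.]
\end{proposition}

\subsection{The Fused Nominal Covariance}
Let $\mathcal B\subset\mathcal S_\kappa$ be the set of all barycenter covariances allowed by Assumption~\ref{ass} for the given $M$ and $\lambda$. Its entropy is bounded uniformly in $M$.

\begin{proposition}\label{prop:entropy}
For $\zeta>0$, the set $\mathcal B$ is covered by at most $\exp(CN^2\zeta^{-2}\log N)$ Frobenius balls of radius $\zeta$.
\end{proposition}
\textit{Proof.} Fix $S\in\mathcal S_\kappa$. By Lemma~\ref{lem:reg}(i), the map $\phi(L)=T(S,\chi(L))$ satisfies the hypothesis of Lemma~\ref{lem:maurey} with $\sigma=C\sqrt N$. For every admissible family of sources, $\nabla F(S)\in I-\conv\phi(\mathcal K)$, and Lemma~\ref{lem:reg}(ii) gives
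\[
\|S-\nu^{-1}\nabla F(S)-\bar\Sigma\|_F\le(1-\mu/\nu)\|S-\bar\Sigma\|_F.
\]
Cover $\conv\phi(\mathcal K)$ at radius $\mu\zeta/2$. It follows that the part of $\mathcal B$ within $\zeta$ of $S$ is covered by $\exp(CN^2\zeta^{-2}\log N)$ balls of radius $q\zeta$, where $q=1-\mu/(2\nu)$. Their centers may be projected onto the convex set $\mathcal S_\kappa$. One ball suffices at any radius above $\sqrt N$. Iterating down from such a radius, the logarithms of the counts form a geometric series. \hfill$\square$

Define the effective total sample size and the effective per-source sample size by
\[
\frac1{\neff}=\sum_m\frac{\lambda_m^2}{n_m},\qquad
\frac1{\sqrt{\nsrc}}=\sum_m\frac{\lambda_m}{\sqrt{n_m}}.
\]
We always have $\neff\ge\nsrc\ge n_{\min}$. For $\lambda_m=n_m/n$ with $n=\sum_mn_m$, we have $\neff=n$ and $\nsrc\ge n/M$. Algorithm~\ref{alg} defines the estimator. Its selection rule is that of Birg\'e's T-estimators~\cite{birge}.

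\begin{algorithm}[!htb]
\caption{Fusion by Pairwise Comparison}\label{alg}
\begin{algorithmic}[1]
\STATE Put $\zeta=\psi(\neff)^{1/2}$ and fix a maximal $\zeta$-separated set $\mathcal Q\subset\mathcal B$ in Frobenius norm.
\STATE For each pair of distinct $S,S'\in\mathcal Q$, taken in one fixed order, compute $\hat f_m$ from source $m$ by Proposition~\ref{prop:contrast}.
\STATE Put $G(S,S')=-G(S',S)=\sum_m\lambda_m\hat f_m$ and $G(S,S)=0$.
\STATE Let $\operatorname{rad}(S)$ be the largest $\|S-S'\|_F$ over $S'\in\mathcal Q$ with $G(S,S')\ge0$.
\RETURN a minimizer $\hat S$ of $\operatorname{rad}$ over $\mathcal Q$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
This section answers three questions: how an error in the nominal covariance affects the learned graph, how large that error is for Algorithm~\ref{alg}, and whether any method can do better.

\subsection{Quadratic Stability of the Robust Estimator}
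\begin{lemma}\label{lem:risk}
For $S,\Sigma^*\in\mathcal S_\kappa$, $\epsilon\ge0$ and $B\in(0,\infty]$,
\[
\mathcal E(\hat L_\epsilon(S))\le2\kappa^2\bigl(\|S-\Sigma^*\|_F+\epsilon\bigr)^2.
\]
\end{lemma}
\textit{Proof.} The objective in~\eqref{eq:wdro} is coercive and strictly convex, so $L=\hat L_\epsilon(S)$ is well defined. We first show that $\|L\|\le2\kappa$. With a multiplier $\epsilon'\ge0$ for the norm constraint, $L$ minimizes $R_{S''}$ over $\mathcal L$, where $S''=S+(\epsilon+\epsilon')L/\|L\|_F\succeq\kappa^{-1}I$. Put
\[
r_{ij}=(e_i-e_j)^T(S''-L^{-1})(e_i-e_j).
\]
Optimality in the edge weights gives $r_{ij}\ge0$, with equality if $L_{ij}<0$ (see also~\cite{pavez}). Write $v=Le_i/L_{ii}=e_i-\sum_jp_je_j$, where $p$ is a probability vector on the neighbors of $i$. Then
\[
v^T(S''-L^{-1})v=\sum_jp_jr_{ij}-\frac12\sum_{j,j'}p_jp_{j'}r_{jj'}\le0.
\]
Hence $\kappa^{-1}\le v^TS''v\le v^TL^{-1}v=1/L_{ii}$. All degrees are at most $\kappa$, so $\|L\|\le2\kappa$. The same holds for the oracle $L^*=\hat L_0(\Sigma^*)$.

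Next, $L$ minimizes $R_{S'}$ over $\mathcal L_B$ for $S'=S+\epsilon L/\|L\|_F$. This function is $(2\kappa)^{-2}$-strongly convex on the segment $[L,L^*]$. With $D=\|L-L^*\|_F$,
\[
\mathcal E(L)\le\|\Sigma^*-S'\|_FD-\frac{D^2}{8\kappa^2}\le2\kappa^2\|\Sigma^*-S'\|_F^2.
\]
Since $\|S'-S\|_F=\epsilon$, the claim follows. \hfill$\square$

\subsection{Barycenter Concentration and Out-of-Sample Risk}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\hat S$ be the output of Algorithm~\ref{alg}. For $\delta\in(0,1)$ put
\[
\Delta^2=\min\Bigl\{N\sqrt{\frac{\log N}{\neff}},\frac{N^2}{\neff}\Bigr\}
+\frac{N\log N}{\nsrc}+\frac{\log\frac1\delta}{\neff}.
\]
There is $C_0=C_0(\kappa)$ such that the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\|\hat S-\bar\Sigma\|_F\le C_0\Delta$ and $W_2(\mathcal N(0,\hat S),b^*_\lambda)\le\frac12\sqrt\kappa\,C_0\Delta$.
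\item[(ii)] For all $\epsilon\ge0$ and $B\in(0,\infty]$,
\[
\mathcal E(\hat L_\epsilon(\hat S))\le2\kappa^2(C_0\Delta+2\omega+\epsilon)^2.
\]
\item[(iii)] If $\epsilon\ge C_0\Delta+2\omega$, then $R_{\Sigma^*}(L)\le R_{\hat S}(L)+\epsilon\|L\|_F$ for every $L\in\mathcal L$.
\end{enumerate}
[The proof is in Appendix~\ref{app:main}.]
\end{theorem}

\begin{remark}
With $\epsilon=C_0\Delta+2\omega$, the training objective is an upper bound on the target risk, and the excess risk is $O(\Delta^2+\omega^2)$. For equal weights and $n_m=k$, the per-node sampling terms compare as follows:
\begin{align*}
\text{bound~\eqref{eq:old}:}\quad&\text{at least }\sqrt{N/k},\\
\text{Proposition~\ref{prop:convex}:}\quad&\sqrt{\log N/k},\\
\text{Theorem~\ref{thm:main}:}\quad&\sqrt{\log N/(Mk)}+\log N/k.
\end{align*}
The domain term falls from $\sqrt N\omega$ to $\omega^2$, and no bound $B$ is needed. In exchange we use the Laplacian form of the sources and a known spectral range. The former is the signal model of~\cite{peng}, although the proof of~\eqref{eq:old} does not use it.
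\end{remark}

\subsection{Minimax Optimality and the Cost of Heterogeneity}
Let $\lambda_m=1/M$, $n_m=k$, $n=Mk$ and $B=\infty$. Define $\mathfrak M=\inf_{\hat L}\sup\E\,\mathcal E(\hat L)$, where the infimum is over all $\mathcal L$-valued estimators and the supremum is over Assumption~\ref{ass}.

\begin{theorem}\label{thm:lower}
Let $N\ge32$, $k\ge\log N$ and $\omega^2\le N$.
\begin{enumerate}
\item[(i)] For an absolute constant $c>0$,
\[
\mathfrak M\ge c\min\Bigl\{N\sqrt{\frac{\log(e+N^2/n)}n},\frac{N^2}n\Bigr\}+c\,\omega^2.
\]
\item[(ii)] If $k\le N^{1/2-\eta}$ and $M\le N^{1/\eta}$ for some $\eta\in(0,\frac12)$, then $\mathfrak M\ge c_\eta N\log N/k$, where $c_\eta>0$ depends only on $\eta$.
\end{enumerate}
[The proof is in Appendix~\ref{app:lower}.]
\end{theorem}

The first term in (i) is a single-source bound of the kind proved in~\cite{soloff}. The new phenomenon is (ii).

\begin{corollary}\label{cor:minimax}
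Under the conditions of Theorem~\ref{thm:lower}(ii),
\[
\frac{\mathfrak M}{N}\asymp\sqrt{\frac{\log N}{Mk}}+\frac{\log N}k+\frac{\omega^2}N,
\]
with constants depending only on $\kappa$ and $\eta$. The same formula without the last term gives the minimax value of $N^{-1}\E\|\hat S-\bar\Sigma\|_F^2$.
\end{corollary}
\textit{Proof.} Algorithm~\ref{alg} does not depend on $\delta$, so integrating Theorem~\ref{thm:main} with $\epsilon=0$ gives the upper bounds. If $M\le k$, then $n\le N$, and Theorem~\ref{thm:lower} supplies all three terms. If $M>k$, the second term dominates the first. The lower bound for $\bar\Sigma$ follows by projecting an arbitrary estimator onto $\mathcal S_\kappa$ and applying Lemma~\ref{lem:risk} with $\omega=0$. \hfill$\square$

\begin{remark}\label{rem:few}
For larger $k$, the term $N\log N/k$ is at most $\psi(n)$ whenever $M\log N\le\min\{k,N\}$. Theorem~\ref{thm:main} then matches Theorem~\ref{thm:lower}(i) up to constants if $n\le N^{2-\eta}$ or $n\ge N^2$, and up to $\sqrt{\log N}$ in between.
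\end{remark}

\section{Conclusion}\label{sec:conclusion}
Barycentric graph learning is possible with far fewer samples per source than nodes, but the barycenter of the sample covariances is then inaccurate. Estimating differences of the barycenter objective source by source allows the sampling noise to average over all the data. A per-node error of order $\log N/k$ remains. In the range of Corollary~\ref{cor:minimax} no estimator removes it, so the useful number of sources is of order $k/\log N$.

\subsection*{Future Directions}
Algorithm~\ref{alg} searches an exponentially large set, and we do not know whether its rate can be attained in polynomial time. We have not determined the minimax rate outside the ranges of Corollary~\ref{cor:minimax} and Remark~\ref{rem:few}, in particular when $k\ge\sqrt N$ and $M>k$. The optimal dependence on $\kappa$, and the effect of learning the weights from the same data, are also open.

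\appendices
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\textit{Proof.} (i) Let $h$ be a constant plus a smooth function of compact support. Then $h(X)=c_hI+\int e^{itX}\hat h(t)\,dt$ with $\hat h$ a Schwartz function. By Duhamel's formula, $D^je^{itX}[V_1,\dots,V_j]$ is $(it)^j$ times an average of products, each containing every $V_i$ once and otherwise only unitary factors. Thus $X\mapsto h(X)$ is regular. We choose $\chi$ of this form. On a fixed compact subinterval of $(0,\infty)$, the functions $y^{\pm1/2}$ agree with functions of this form. Products and compositions preserve regularity, by the Leibniz and chain rules and $\|XVY\|_F\le\|X\|\|V\|_F\|Y\|$. Hence $T$ is regular.

(ii) The fixed-point equation and operator monotonicity of the square root give $\kappa^{-1/2}\bar\Sigma^{1/2}\preceq\bar\Sigma\preceq\bar\Sigma^{1/2}$, so $\bar\Sigma\in\mathcal S_\kappa$. The upper Hessian bound follows from (i). In an eigenbasis of $Y$, with eigenvalues $y_i\in(0,1]$, the second derivative of $-2\tr Y^{1/2}$ in direction $H$ is
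\[
\sum_{ij}\frac{H_{ij}^2}{\sqrt{y_iy_j}(\sqrt{y_i}+\sqrt{y_j})}\ge\frac12\|H\|_F^2.
\]
Take $Y=\Sigma_m^{1/2}S\Sigma_m^{1/2}$ and $H=\Sigma_m^{1/2}V\Sigma_m^{1/2}$, for which $\|H\|_F\ge\|V\|_F/\kappa$. This gives $\mu$, and~\eqref{eq:resid} follows.

(iii) We have $\nabla F(\bar\Sigma')=\sum_m\lambda_m[T(\bar\Sigma',\Sigma_m')-T(\bar\Sigma',\Sigma_m)]$. Apply (i) and~\eqref{eq:resid}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:contrast}}\label{app:contrast}
\textit{Proof.} \textit{Test matrices.} The gradient of the contrast is
\begin{align*}
\nabla f(\Sigma)&=T(\Sigma,S')-T(\Sigma,S)\\
&=\int_0^1DT\bigl(\Sigma,S+y(S'-S)\bigr)[(0,S'-S)]\,dy.
\end{align*}
On $\mathcal K\times\mathcal K=\conv(\mathcal V\times\mathcal V)$ define
\[
\phi(L',L'')=\int_0^1\nabla f\bigl(y\chi(L')+(1-y)\chi(L'')\bigr)\,dy.
\]
Apply Lemma~\ref{lem:reg}(i) with the Frobenius norm on $S'-S$ and the operator norm on all other directions. It shows that $\phi$ satisfies the hypothesis of Lemma~\ref{lem:maurey} with $\sigma=C\|S-S'\|_F$. The resulting sets have $\log|\mathcal G_l|\le2^{l+1}N\log N$. For $L',L\in\mathcal M_\kappa$,
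\begin{equation}\label{eq:secant}
f(L'^{-1})-f(L^{-1})=\langle L'^{-1}-L^{-1},\phi(L',L)\rangle.
\end{equation}

\textit{Truncated linear statistics.} Let $\Sigma=L^{-1}$, with sample covariance $\hat\Sigma$. For symmetric $g$ and $u>0$, obtain $g^{(u)}$ by setting to zero the eigenvalues of $g$ whose modulus exceeds $\|g\|_F\sqrt{k/u}$. The nuclear norm of $g-g^{(u)}$ is at most $\|g\|_F\sqrt{u/k}$.

For symmetric $A$ and standard Gaussian $\xi$, the inequality $|\xi^TA\xi-\tr A|\le2\|A\|_F\sqrt u+2\|A\|u$ fails with probability at most $2e^{-u}$~\cite[Ch.~2]{blm}. Apply it to the block-diagonal matrix with $k$ blocks $k^{-1}\Sigma^{1/2}g^{(u)}\Sigma^{1/2}$. Since $\Sigma\preceq I$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:test}
|\langle g^{(u)},\hat\Sigma\rangle-\langle g,L^{-1}\rangle|\le5\|g\|_F\sqrt{u/k}.
\end{equation}

\textit{Nested confidence sets.} To serve all confidence levels at once we intersect confidence sets, as in~\cite{devroye}. Put $u_{l,t}=2^l(2N\log N+t+3)$. For an integer $t\ge0$, let $\mathcal C_t$ consist of the matrices in $\mathcal M_\kappa$ that satisfy~\eqref{eq:test}, in place of $L$, for all $l\ge0$, $g\in\mathcal G_l$ and $u=u_{l,t'}$ with integer $t'\ge t$. These sets are compact and increase with $t$, and
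\[
\mathbb P(L\notin\mathcal C_t)\le\sum_{t'\ge t}\sum_{l\ge0}2e^{-2^l(t'+3)}\le e^{-t}.
\]
Let $t^\circ$ be the least $t$ with $L\in\mathcal C_t$. Define $\hat f$ as the minimum of $f(L'^{-1})$ over the first nonempty $\mathcal C_t$, and let $L'$ attain it. Both $L$ and $L'$ lie in $\mathcal C_{t^\circ}$. Hence $Z=L'^{-1}-L^{-1}$ satisfies the hypothesis of Lemma~\ref{lem:maurey}(i) with $a=10\sqrt{u_{0,t^\circ}/k}$. Identity~\eqref{eq:secant} completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textit{Proof.} \textit{One comparison.} Fix $S,S'\in\mathcal Q$, and let $t_m^\circ$ be the variable of Proposition~\ref{prop:contrast} for source $m$. The variables $\sqrt{t^\circ_m}$ are independent, and their means and sub-Gaussian norms are bounded by an absolute constant. By Hoeffding's inequality for sub-Gaussian sums~\cite{vershynin}, with probability at least $1-e^{-t}$,
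\[
\sum_m\lambda_m\sqrt{t_m^\circ/n_m}\le C\bigl(\nsrc^{-1/2}+\sqrt{t/\neff}\bigr).
\]
On this event,
\begin{align}
&|G(S,S')-F(S)+F(S')|\nonumber\\
&\qquad\le C\|S-S'\|_F\Bigl(\sqrt{\frac{N\log N}{\nsrc}}+\sqrt{\frac t{\neff}}\Bigr).\label{eq:pair}
\end{align}
Here $t$ is divided by $\neff$, so the union bound below is paid for by all the samples together.

\textit{All comparisons with a good candidate.} Choose $S_0\in\mathcal Q$ with $\|S_0-\bar\Sigma\|_F\le\zeta$. For each integer $j\ge1$, at most $\exp(C_1j\neff\zeta^2)$ points of $\mathcal Q$ lie within $j\zeta$ of $S_0$. If $\zeta^2=N\sqrt{\log N/\neff}$, this follows from Proposition~\ref{prop:entropy}. If $\zeta^2=N^2/\neff$, it follows from the volume bound $(2j+1)^{N^2}$.

For $S\in\mathcal Q\setminus\{S_0\}$ put $D=\|S-S_0\|_F\ge\zeta$, and apply~\eqref{eq:pair} with
\[
t=(C_1+1)\lceil D/\zeta\rceil\neff\zeta^2+\log(1/\delta).
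\]
Since $\neff\zeta^2\ge1$, the total failure probability is at most $\delta\sum_{j\ge1}e^{-j}<\delta$. Outside the failure event, every such $S$ satisfies
\[
|G(S_0,S)-F(S_0)+F(S)|\le CD\bigl(\Delta+\sqrt{D\zeta}\bigr).
\]

\textit{Selection.} If $G(S_0,S)\ge0$, Lemma~\ref{lem:reg}(ii) gives
\[
\tfrac\mu2D^2-\nu\zeta D\le F(S)-F(S_0)\le CD\bigl(\Delta+\sqrt{D\zeta}\bigr).
\]
As $\zeta\le\Delta$, this forces $D\le C\Delta$. Therefore $\operatorname{rad}(\hat S)\le\operatorname{rad}(S_0)\le C\Delta$. One of $G(S_0,\hat S)$ and $G(\hat S,S_0)$ is nonnegative, so $\|\hat S-S_0\|_F\le C\Delta$. Together with~\eqref{eq:equiv}, this proves (i).

Gelbrich's inequality and~\eqref{eq:equiv} give $\|\Sigma^*-\bar\Sigma\|_F\le2\omega$. Part (ii) now follows from Lemma~\ref{lem:risk}, and part (iii) from the Cauchy--Schwarz inequality. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
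\textit{Proof.} The model grows with $\kappa$, so we take $\kappa=2$.

\subsection{Reduction to Covariance Estimation}
Put $K_S(L)=R_S(L)-\log\det S-d\ge0$. On $\mathcal S_2$ the Hessian of $-\log\det$ has eigenvalues in $[1,4]$. Hence, for $S,S'\in\mathcal S_2$ and $L_0\in\mathcal M_2$,
\begin{align*}
K_S(L)+K_{S'}(L)&\ge\tfrac14\|S-S'\|_F^2,\\
K_S(L_0)&\le2\|S-L_0^{-1}\|_F^2.
\end{align*}
Given an estimator $\hat L$, let $\check S$ minimize $K_S(\hat L)$ over $S\in\mathcal S_2$. Then $\|\check S-\Sigma^*\|_F^2\le8K_{\Sigma^*}(\hat L)\le8\mathcal E(\hat L)+8K_{\Sigma^*}(L_0)$. Thus, for every $L_0\in\mathcal M_2$,
\begin{equation}\label{eq:red}
\|\check S-L_0^{-1}\|_F^2\le16\,\mathcal E(\hat L)+34\|\Sigma^*-L_0^{-1}\|_F^2.
\end{equation}

\subsection{Proof of Part (i)}
Let all sources have covariance $I$, and put $a=\omega/(4\sqrt N)$. The Gaussian targets with covariances $I$ and $(1-a)^2I$ are admissible and produce the same data. Their covariances are at least $a\sqrt d$ apart, so~\eqref{eq:red} gives $\mathfrak M\ge c\omega^2$.

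For the other term, let all sources equal the target. Take an integer $1\le s\le N/32$ and put $q=\lfloor N/(2s)\rfloor\ge16$. Form $s$ left groups and $s$ right groups of $q$ nodes each, and join every left group to every right group by a perfect matching. There are at least $(q/e)^{s^2q}$ such graphs, each described by a word of length $s^2q$ over $[q]$. A Hamming ball of radius $s^2q/8$ contains at most $(2q^{1/8})^{s^2q}$ words. Greedy selection thus gives at least $q^{s^2q/4}$ graphs at mutual distances above $s^2q/8$.

To a selected graph with Laplacian $\Lambda$ assign $L=I+\alpha\Lambda/s\in\mathcal M_2$, where $\alpha\le\frac12$. Two such matrices have equal diagonals and satisfy
\[
\alpha^2q/8\le\|L-L'\|_F^2\le4\alpha^2q.
\]
Their inverses are at least $\|L-L'\|_F/4$ apart. The Kullback--Leibler divergence between the laws of the $n$ samples is at most $n\|L-L'\|_F^2/4$. Fano's inequality~\cite{tsybakov} and~\eqref{eq:red} give $\mathfrak M\ge c\alpha^2q$, provided that $8n\alpha^2\le s^2\log q$.

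With $\ell=\log(e+N^2/n)$, choose
\[
s=\min\bigl\{\lceil\sqrt{n/\ell}\rceil,\lfloor N/32\rfloor\bigr\},\quad\alpha=c_0\min\{1,N/\sqrt n\}.
\]
If $n\le N^2$, then $s\asymp\sqrt{n/\ell}$ and $\log q\gtrsim\ell$. If $n>N^2$, then $s\asymp N$. In both cases the proviso holds for a small absolute $c_0$, and $\alpha^2q$ is at least of the claimed order.

\subsection{Proof of Part (ii)}
We combine priors with matching moments~\cite{lepski} and the second-moment method for sparse spikes~\cite{berthet}. In this subsection matrices act on $\mathbb R^N$. Put
\begin{gather*}
J=\lceil2/\eta^2\rceil+1,\qquad\gamma=1/(2J+2),\\
s=\lceil2k/(\eta\log N)\rceil+s_0,\qquad r=\lfloor N/(4Js)\rfloor,
\end{gather*}
where the integer $s_0=s_0(\eta)$ is fixed at the end. Part (i) already gives the claim if $M<s_0$ or if $N$ is bounded in terms of $\eta$. So let $M\ge s_0$ and let $N$ be large. Then $r\asymp N\log N/k$ is large and $rs\ge N/(8J)$.

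\textit{Step 1 (a family of Laplacian models).} Let $\Gamma=I_N+\sum_lc_l\one_{E_l}\one_{E_l}^T$ with $c_l\ge0$ and disjoint sets $E_l$. Its inverse
\[
\Theta=I_N-\sum_l\frac{c_l}{1+c_l|E_l|}\one_{E_l}\one_{E_l}^T
\]
has nonpositive off-diagonal entries and positive row sums. Therefore $L=\Theta-\Theta\one\one^T\Theta/(\one^T\Theta\one)$ is a Laplacian, and multiplication gives $L\,\Pi\Gamma\Pi=\Pi$. If $\|\Gamma\|\le2$, then $\frac12\Pi\Gamma\Pi$ is the inverse on $\one^\perp$ of an element of $\mathcal M_2$.

\textit{Step 2 (the prior).} Fix disjoint sets of nodes: anchors $A_1,\dots,A_r$ of size $s$, and $J$ pools of size $2rs$. Draw $\theta\in\{0,1\}^r$ uniformly. Given $\theta$, make the following independent draws for each source $m$. In each pool $i$, choose disjoint $s$-subsets $C_{m1i},\dots,C_{mri}$ uniformly. For each $l$, choose $a_{ml}\in\{0,1\}^J$ uniformly among the vectors whose sum has parity $\theta_l$. Put
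\begin{gather*}
u_l=\frac{\one_{A_l}}{\sqrt s},\qquad w_{ml}=\sum_{i=1}^Ja_{mli}\frac{\one_{C_{mli}}}{\sqrt s},\\
\Gamma_m=I_N+\gamma\sum_l(u_l+w_{ml})(u_l+w_{ml})^T.
\end{gather*}
Since $\|\Gamma_m\|\le\frac32$, the covariances $\Sigma_m=\frac12\Pi\Gamma_m\Pi$ are admissible by Step~1. The target is $b^*_\lambda$. We may give the estimator samples from $\mathcal N(0,\Gamma_m)$, because the actual samples are functions of these.

\textit{Step 3 (the parities cannot be tested).} Fix $l$ and condition on all variables attached to the other anchors. The coordinates in their sets can be discarded. For each source, the sets $C_{mli}$ are independent and uniform in remaining pools of size at least $rs$.

Consider one source and drop the indices $m,l$. Let $P_0,P_1$ be the densities of its $k$ samples under the two parities, and let $Q$ be their density under the covariance $I_N+\gamma uu^T$. After whitening by this covariance, the covariance given $w$ is $I_N+X$, where
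\[
X=\alpha(uw^T+wu^T)+\gamma ww^T,\qquad\alpha=\gamma/\sqrt{1+\gamma},
\]
and $\|X\|\le\frac12$. Let $w'$ be a second vector of the same form, and put $\rho=w^Tw'\in[0,J]$. By Gaussian integration, the two likelihood ratios have inner product in $L^2(Q)$ equal to
\begin{align*}
h(\rho)&=\det(I_N-XX')^{-k/2}\\
&=\bigl[(1-\alpha^2\rho-\gamma\rho)(1-\alpha^2\rho+\gamma\rho)\bigr]^{-k/2}\le e^{k\rho}.
\end{align*}
The inequality uses $\alpha^2\le\gamma/4$ and $(\alpha^2+\gamma)\rho\le\min\{\rho,\frac58\}$.

Let $a,a'$ be independent and uniform on $\{0,1\}^J$, and let $H_i=|C_i\cap C_i'|$ for independent copies of the sets. Then
\[
\int\frac{(P_0-P_1)^2}Q=4\,\E\Bigl[(-1)^{|a|+|a'|}h\Bigl(\frac1s\sum_ia_ia_i'H_i\Bigr)\Bigr].
\]
If some $H_i=0$, averaging over $a_i$ gives zero. The $H_i$ are independent, and $\mathbb P(H_i=j)\le(8Js^2/N)^j/j!$. The integral is therefore at most
\[
4\prod_i\E\bigl[e^{kH_i/s}1_{\{H_i>0\}}\bigr]\le4(e^x-1)^J,
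\]
where $x=8Js^2e^{k/s}/N\le C_\eta N^{-3\eta/2}$. For large $N$ the total variation distance is at most $N^{-\eta J/2}$ for one source. For all $M$ sources it is at most $MN^{-\eta J/2}\le\frac12$. Hence every estimator of $\theta$ has expected Hamming error at least $r/4$.

\textit{Step 4 (the parity affects the transport map).} Let $|u|=1$, $w\perp u$, $|w|^2=j$ and $\beta\ge0$. Define
\[
\tau(\beta,j)=u^TT\bigl(I_N+\beta uu^T,\ I_N+\gamma(u+w)(u+w)^T\bigr)u.
\]
We use $T(X,Y)=\frac2\pi\int_0^\infty(X+t^2Y^{-1})^{-1}dt$, which follows by diagonalizing $X^{1/2}YX^{1/2}$. With $y=1+\beta$, the Sherman--Morrison formula gives
\[
\tau(\beta,j)=\frac1{\sqrt y}+\frac2\pi\int_0^\infty
\frac{t^2(y+t^2)^{-2}\,dt}{\gamma^{-1}+\frac y{y+t^2}+\frac j{1+t^2}}.
\]
Let $\tau_0(\beta)$ and $\tau_1(\beta)$ be the averages of $\tau(\beta,|a|)$ over the vectors $a\in\{0,1\}^J$ of even and of odd parity. For $b,b'>0$,
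\[
\sum_{j=0}^J\binom Jj\frac{(-1)^j}{b+b'j}=\int_0^\infty e^{-bv}(1-e^{-b'v})^J\,dv>0.
\]
Hence $\tau_0(\beta)>\tau_1(\beta)$ for every $\beta$. The integral formula gives $\tau(0,j)>1$. The identity $TXT=Y$ gives $(1+\beta)\tau^2\le1+\gamma$, so $\tau(\gamma,j)\le1$. By continuity there are $\beta_0,\beta_1\in(0,\gamma]$, depending only on $J$, with $\tau_0(\beta_0)=\tau_1(\beta_1)=1$. They are distinct because $\tau_0>\tau_1$.

\textit{Step 5 (the barycenter records $\theta$).} Put
\[
\Gamma_\theta^\circ=I_N+\sum_l\beta_{\theta_l}u_lu_l^T,\qquad S_\theta=\tfrac12\Pi\Gamma^\circ_\theta\Pi.
\]
By Step~1, $S_\theta$ is the inverse of an element of $\mathcal M_2$. Both $\Gamma^\circ_\theta$ and $\Gamma_m$ preserve the mutually orthogonal spaces $\operatorname{span}(u_l,w_{ml})$ and are the identity on their complement. Therefore $\Xi_m=T(\Gamma^\circ_\theta,\Gamma_m)-I_N$ is a linear combination of the matrices
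\[
u_lu_l^T,\qquad u_lw_{ml}^T+w_{ml}u_l^T,\qquad w_{ml}w_{ml}^T,
\]
with bounded coefficients.

Condition on $\theta$. The $\Xi_m$ are i.i.d., and $\|\Xi_m\|_F^2\le C_Jr$. The coefficient of $u_lu_l^T$ has mean $\tau_{\theta_l}(\beta_{\theta_l})-1=0$. A given pool node lies in the support of $w_{ml}$ with probability at most $1/(2r)$, and a given pair with probability at most $1/(2r)^2$. So $\E[\Xi_m\mid\theta]$ has off-diagonal entries $O(1/(rs))$ and diagonal entries $O(1/s)$. It follows that
\begin{equation}\label{eq:xi}
\E\Bigl\|\frac1M\sum_m\Xi_m\Bigr\|_F^2\le C_J\Bigl(1+\frac rs+\frac rM\Bigr).
\end{equation}

Let $\bar\Gamma$ be the barycenter of the $\Gamma_m$. Lemma~\ref{lem:reg} applies in $\mathbb R^N$ after halving all covariances, which does not change $T$. By~\eqref{eq:resid}, $\E\|\bar\Gamma-\Gamma^\circ_\theta\|_F^2$ obeys the bound~\eqref{eq:xi} with a larger $C_J$. The matrices $\Pi\Gamma_m\Pi+\one\one^T/N$ have barycenter $2\bar\Sigma+\one\one^T/N$. They differ from $\Gamma_m$ by matrices of rank at most two and norm at most $\frac12$. Lemma~\ref{lem:reg}(iii) thus gives $\|\bar\Sigma-\frac12\Pi\bar\Gamma\Pi\|_F\le C$. Consequently,
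\begin{equation}\label{eq:approx}
\E\|\bar\Sigma-S_\theta\|_F^2\le C_J(1+r/s_0),
\end{equation}
where $C_J$ does not depend on $s_0$.

\textit{Step 6 (conclusion).} The Gram matrix of the vectors $\Pi u_l$ is $I_r-\frac sN\one\one^T\succeq\frac34I_r$. Hence $\|S_\theta-S_{\theta'}\|_F^2$ is at least $\frac9{64}(\beta_0-\beta_1)^2$ times the Hamming distance between $\theta$ and $\theta'$. Estimating $\theta$ by the $S_\theta$ nearest to $\check S$, Step~3 gives $\E\|\check S-S_\theta\|_F^2\ge c_Jr$. By~\eqref{eq:red} with $L_0^{-1}=S_\theta$, and by~\eqref{eq:approx},
\[
16\,\E\,\mathcal E(\hat L)\ge c_Jr-34C_J(1+r/s_0).
\]
Choose $s_0$ large and then $N$ large. The right side is then at least $c_Jr/2$, which is of order $N\log N/k$. \hfill$\square$

\end{document}
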